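\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Square-Root Width for Computation in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can emulate a boolean circuit much wider than itself when few
gates are on at once. For circuits of width $m$ and polynomial depth $L$ with
at most $s$ active gates per layer, H\"anni et al.\ gave networks of depth $2L$
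and width $\tO(m^{2/3}s^2)$. Adler and Shavit reached width
$O(\sqrt m\,\log m)$ for bounded $s$, at a cost exponential in $s$.

We show that depth $2L$ and width $\tO(\sqrt{ms})$ suffice, for every $s$ and
for arbitrary gates and fan-out. When $s$ is at most a small power of $m$, a
second construction has depth $O(L)$ and width $O(\sqrt{ms})$, with no
logarithmic factor, and is correct on every input on which the circuit is
sparse. For bounded $s$ this determines the optimal width of a layer up to a
constant at every weight precision, closing the gap left by Adler and Shavit.
Finally, if the network must return an exact real-weighted sum of the outputs,
we prove that $\Omega(\sqrt{ms})$ neurons are necessary at any depth, and that
width $\tO(\sqrt{ms})$ still suffices.
\end{abstract}

\section{Introduction}

The superposition hypothesis holds that a network keeps track of more features
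than it has neurons by relying on few of them being active together
\citep{elhage}. Storing features in this way is cheap. Computing with them is
more expensive, because the weights must encode the computation and because
interference can grow from one layer to the next. The amount of computation
that fits in a given width indicates how many features an interpretability
method may have to find.

\citet{hanni} made this question precise by asking a ReLU network to emulate a
boolean circuit of width $m$ with at most $s$ active gates per layer. Their main
theorem achieves width $\tO(m^{2/3}s^2)$. For layers of pairwise ANDs and
bounded $s$, \citet{adler} improved this to $O(\sqrt m\,\log m)$, and they
proved a lower bound of $\Omega(\sqrt{m\log m})$ for weights of constant
precision. For general $s$ their width grows by a factor $O(s2^s\log m)$. So the
best known exponent of $m$ has come with an exponential dependence on $s$, and
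the bounds have not met even for $s=2$.

We address both problems (see Table~\ref{tab}).
\begin{itemize}
\item In Section~\ref{sec:two}, we emulate any sparse circuit at width
$\tO(\sqrt{ms})$, with the depth and the correctness guarantee of
\citet{hanni}. A network of width $d$ can thus run circuits of width
$\tilde\Omega(d^2/s)$. This gives compression until $s$ is within a
polylogarithmic factor of $m$, whereas the earlier bounds give none once
$s\ge m^{1/6}$.
\item In Section~\ref{sec:exact}, we remove the failure probability and the
logarithmic factors when $s\le m^c$ for a small constant $c$. The resulting
width is optimal for bounded $s$.
\item In Section~\ref{sec:lower}, we attach real weights to the output gates and
show that $\sqrt{ms}$ is then the right answer in both $m$ and $s$, up to
logarithms.
\end{itemize}
We end with the limitations of these results. The main one is that the factor
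$\sqrt s$ is not proved necessary for purely boolean outputs.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Width & Depth & Sparsity & Admissible inputs\\
\midrule
\citet{hanni} & $\tO(m^{2/3}s^2)$ & $2L$ & general & almost all\\
\citet{adler} & $O(\sqrt m\,\log m)$ & $O(L)$ & $O(1)$ & all\\
\citet{adler} & $O(s2^s\sqrt m\,\log^2m)$ & $O(L)$ & general & all\\
\midrule
Theorem~\ref{thm:main} & $O(\sqrt{ms}\,\log^3m)$ & $2L$ & general & almost all\\
Corollary~\ref{cor:all} & $O(s^{3/2}\sqrt m\,\log^2m)$ & $2L$ & general & all\\
Theorem~\ref{thm:exact}, $B=1$ & $O(\sqrt{ms\log m})$ & $O(L)$ & $\le m^c$ & all\\
Theorem~\ref{thm:exact}, $B=\lfloor\log m\rfloor$ & $O(\sqrt{ms})$ & $O(L)$ & $\le m^c$ & all\\
\bottomrule
\end{tabular}
\caption{Emulating circuits of width $m$ and polynomial depth $L$ with constant
read-off error. ``Almost all'' excludes a fraction $m^{-\omega(1)}$. In the last
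two rows the weights are integers of absolute value at most $2^B$.}
\label{tab}
\end{table}

\section{Background and setup}

\subsection{Notation and conventions}

\paragraph{Asymptotics} Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. A
tilde hides powers of $\log m$. Throughout, $m\ge2$ and $1\le s\le m$.

\paragraph{Networks} A network $\M$ of depth $D$ is a composition of $D$ MLP
layers $x\mapsto\relu(Wx+w_{\rm bias})$. It has width $d$ if its input and all
its layers have dimension at most $d$.

\paragraph{Sparse circuits} A circuit of width $m$ and depth $L$ is a
composition $\C=\C_L\circ\dots\circ\C_1$ of maps $\{0,1\}^m\to\{0,1\}^m$. Each
coordinate of $\C_l$ is a \emph{gate}, an arbitrary function of at most two
coordinates of its argument. Fan-out is unrestricted. Write $b^{(0)}=b$ and
$b^{(l)}=\C_l(b^{(l-1)})$. The input $b$ is \emph{admissible} if each of
$b^{(0)},\dots,b^{(L)}$ is $s$-sparse, that is, has at most $s$ ones.

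\paragraph{Terms} The \emph{variables} of layer $l$ are the coordinates of
$b^{(l-1)}$, and a \emph{literal} is a variable or its negation. Assign to each
gate two distinct variables, including those it depends on. Each satisfying
assignment of these two variables gives a \emph{term} $e=\alpha_e\wedge\beta_e$,
a conjunction of two literals labelled by its gate. A gate is the sum of its at
most four terms. Hence a layer has at most $4m$ terms, and at most $s$ of them
are true on an admissible input.

\subsection{Emulation with linear read-off}

We use the notion of $\eps$-linear representation of \citet{hanni}.

\begin{definition}[Emulation]
An encoding matrix $\Phi$, a network $\M$ and a read-off matrix $\R$
\emph{$\eps$-emulate $\C$ on $b$} if
$\|\R\,\M(\Phi b)-\C(b)\|_\infty<\eps$.
\end{definition}

The next three sections state the results and outline the arguments. Complete
proofs are in Appendix~\ref{app:proofs}.

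\section{Two MLP layers per circuit layer}\label{sec:two}

\subsection{Width $\tO(\sqrt{ms})$ suffices at every sparsity}

\begin{theorem}[Emulation at square-root width]\label{thm:main}
Let $\C$ have width $m$ and depth $L$, and let $0<\eps\le1/4$ and $0<\delta<1$.
There is a random triple $(\Phi,\M,\R)$, with $\M$ of depth $2L$ and width
\[
O\!\left(\eps^{-2}\sqrt{ms}\;\log m\;\log(mL/\delta)\right),
\]
which, for each admissible $b$, $\eps$-emulates $\C$ on $b$ with probability at
least $1-\delta$. On the same event, every $b^{(l)}$ with $l\ge1$ can be read
linearly from layer $2l$ with error less than $\eps$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:main})]
Let $K\approx\sqrt{m/s}$. Hash the terms of a layer into $n\approx sK$ cells,
several times independently. Suppose a cell fires only if it contains a true
term, and usually fires if it does. Then only about a $1/K$ fraction of the
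cells fire, so the read-offs of $K$ inactive features add up to a small
constant. One MLP layer can therefore compute ORs of $K$ features exactly.

It remains to compute the next layer's cells from such ORs. Call a term
\emph{touched} if one of its two sides is on. If every variable has fan-out at
most $K$, only $sK$ terms are touched, and a true term is usually the only
touched term in its cell. By taking $O(\log m)$ ORs, the cell spells out the
name of the term whose left side is on, and likewise for the right side. Three
ReLUs then test whether the names agree.

A variable of high fan-out touches too many terms. We divide its terms into
\emph{stars} of size $K$ and replace the variable, within each star, by the OR
of that star's terms. This preserves the value of every term. Since the
\emph{output} is sparse, at most $2s$ stars are on, and again only $O(sK)$ terms
are touched. The stars are computed in the same MLP layer as the other ORs.
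\end{proof}

\subsection{A single network can serve all inputs}

\begin{corollary}\label{cor:all}
Let $\eps$ be constant and $L=m^{O(1)}$.
\begin{enumerate}
\item For any distribution on admissible inputs, a fixed network of depth $2L$
and width $O(\sqrt{ms}\,\log^3m)$ $\eps$-emulates $\C$ outside a set of
probability at most $m^{-\log m}$.
\item A fixed network of depth $2L$ and width $O(s^{3/2}\sqrt m\,\log^2m)$
$\eps$-emulates $\C$ on every admissible input.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $\delta=m^{-\log m}$ and average over inputs. For (2), take
$\delta=\frac12(m+1)^{-s}$ and use a union bound over the at most $(m+1)^s$
admissible inputs.
\end{proof}

\section{Exact computation in a fixed feature basis}\label{sec:exact}

\subsection{A constant number of layers removes the logarithms}

With more MLP layers per circuit layer, we can return after each step to an
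exact superposition in one fixed set of feature vectors.

\begin{theorem}[Exact emulation]\label{thm:exact}
There is an absolute constant $c>0$ with the following property. For all large
$m$ there are matrices $\Phi$ and $\R$, depending only on $m$, such that for all
$s\le m^c$ and all integers $1\le B\le\log m$:
\begin{enumerate}
\item $\|\R\Phi b-b\|_\infty<m^{-c}$ for every $s$-sparse $b\in\{0,1\}^m$.
\item For every circuit layer $\C_l$ there is a network $\M_l$ of depth $O(1)$
and width
\[
O\!\left(\sqrt{ms\log m/B}\right),
\]
with integer weights and biases of absolute value at most $2^B$, such that
$\M_l(\Phi b)=\Phi\,\C_l(b)$ whenever $b$ and $\C_l(b)$ are $s$-sparse.
\end{enumerate}
By composition, a circuit of any depth $L$ is $m^{-c}$-emulated on all
admissible inputs at this width and depth $O(L)$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:exact})]
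The network converts $\Phi b$ into a list of active features and looks up the
relevant gates in tables stored in its weights. A table has about $m/Q$ rows of
$Q$ entries, and only $s$ rows are needed at a time. Selecting the rows costs
$m/Q$ neurons. One linear map then produces $s$ Vandermonde combinations of the
selected rows, which costs $sQ\log m/B$ neurons. We mask the columns we do not
need and decode the rest with a small arithmetic circuit. Balancing the two
costs gives the bound.
\end{proof}

\subsection{For bounded sparsity this width is optimal}

\begin{proposition}\label{prop:count}
Fix a constant $D$ and matrices $\Phi$ and $\R$. Suppose that every permutation
of the $m$ features is $\frac12$-emulated on all $1$-sparse inputs, using $\Phi$
and $\R$, by some network of depth $D$ and width $d$. Then $d=\Omega(\sqrt m)$,
even for arbitrary real weights. If the weights and biases are integers of
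absolute value at most $2^B$, with $B\ge1$, then also
$d=\Omega(\sqrt{m\log m/B})$.
\end{proposition}

The second bound is the counting argument of \citet{adler}. The first follows
from a standard count of sign patterns (Appendix~\ref{app:count}). Together with
Theorem~\ref{thm:exact}, they show that for bounded $s$, a fixed encoding and
read-off, and a large enough constant depth, the optimal width is
\[
\Theta\!\left(\sqrt{m\cdot\max\{1,\ (\log m)/B\}}\right).
\]
In particular, the lower bound $\Omega(\sqrt{m\log m})$ of Adler and Shavit is
attained with weights in $\{0,\pm1,\pm2\}$.

\section{Real-weighted outputs require $\sqrt{ms}$ neurons}\label{sec:lower}

Counting parameters cannot explain the factor $\sqrt s$, because a circuit layer
is described by $O(m\log m)$ bits whatever its sparsity. The factor does become
provably necessary when each output gate $k$ adds a real number $a_k$ to a
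score, as a feature does to a logit. Say that a network \emph{scores $b$} if its
scalar affine read-off on input $\Phi b$ equals $\sum_ka_k\,\C(b)_k$ exactly.

\begin{theorem}[Matching bounds for weighted outputs]\label{thm:weighted}\leavevmode
\begin{enumerate}
\item For every circuit $\C$ of width $m$ and depth $L$, every $a\in[0,1]^m$ and
every $0<\delta<1$, a random network of depth $2L+5$ and width
$O(\sqrt{ms}\,\log^{O(1)}(mL/\delta))$ scores each admissible input with
probability at least $1-\delta$.
\item There is a constant $c_0>0$ such that, whenever $4\le s\le c_0m$, some
circuit of width $m$ and depth $2$ has the following property for almost every
$a\in[0,1]^m$. Any random ReLU network that scores each admissible input with
probability at least $1/2$ needs $\Omega(\sqrt{ms})$ neurons in total. This
holds for any depth, any real weights, and any encoding and read-off, all of
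which may depend on $a$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:weighted})]
For (1), scatter the outputs over $s$ grids of side $K$. Each grid has few
active gates, and their weights can be looked up with $\tO(K)$ neurons.

For (2), take the $a_k$ algebraically independent, so that the weights of a
correct network can be formally differentiated with respect to each $a_k$. By
backpropagation, the gradient of the output with respect to the weights is given
by an outer product $yx^{\mathsf T}$ of two vectors indexed by the $v$ nodes of
the network. This yields bilinear forms $\Gamma_k$ with $\Gamma_k(x,y)=\C(b)_k$.
If $t\approx s$ outputs are active, about $(m/t)^t$ products of $t$ such forms
are linearly independent. They lie in a space of dimension about $(v/t)^{2t}$,
which forces $v=\Omega(\sqrt{mt})$.
\end{proof}

\section{Related Work}

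The closest works are \citet{hanni}, whose model we use, and \citet{adler}. Both
use sparse random codes, remove interference by rounding, and treat variables of
high and low fan-out separately. We take these ideas from them, and our cells
descend from the output channels of Adler and Shavit. The new steps in
Theorem~\ref{thm:main} are the replacement of variables by stars, which exploits
output sparsity, and a cell test with no false positives. \citet{bushnaq} study
the related problem of packing many independent small networks into one.
\citet{shi} survey the area.

Other recent work concerns storage and read-off. \citet{garg} show that linearly
reading all sparse vectors from a linear code takes dimension nearly quadratic
in the sparsity. This is consistent with Theorem~\ref{thm:main}, whose guarantee
is per input. \citet{li} find sharp dimension thresholds for reading gates from
a Gaussian code when each gate has its own read-off unit, which is not counted
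in the width.

Several of our tools are classical. The hash code is a Bloom filter
\citep{bloom} read in the manner of an associative memory \citep{willshaw}.
Identifying an isolated item by the bits of its name is standard in sparse
recovery \citep{cormode}. Square-root width and the packing of many bits into a
weight appear in work on memorization \citep{yun,vardi}, where one item is
retrieved at a time. Retrieving many items at once is the subject of batch codes
\citep{ishai}, and our lookup uses Reed--Solomon erasure decoding \citep{reed}
and B-trees \citep{bayer}. The lower bound of Theorem~\ref{thm:weighted}
combines reverse-mode differentiation \citep{baur} with a count of $t$-fold
products in the style of \citet{shoup}.

\section{Discussion}

\subsection{Summary}
Sparse circuits can be emulated in superposition at width $\tO(\sqrt{ms})$, with
two MLP layers per circuit layer. For bounded sparsity the optimal width of a
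layer is now known up to a constant. For exact real-weighted outputs the
dependence on both $m$ and $s$ is optimal up to logarithms.

\subsection{Practical Takeaways for Mechanistic Interpretability}

\paragraph{Dictionary size} A layer of width $d$ with $s$ active features has
room to compute about $d^2/s$ features, up to logarithms. Interference alone is
therefore no reason to expect a much smaller dictionary to be complete.

\paragraph{Auxiliary features} Our networks contain sparse boolean features,
such as stars, that are used in the computation but are not gates of the
emulated circuit. A method that recovered all the features of such a network
would find these alongside the circuit's own.

\subsection{Limitations and future work}
First, the lower bound $\Omega(\sqrt{ms})$ uses exact real outputs. For boolean
outputs and growing $s$, a gap of $\sqrt s$ remains between
Theorem~\ref{thm:exact} and Proposition~\ref{prop:count}.

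Second, the constant $c$ in Theorem~\ref{thm:exact} is small and its depth
overhead is large. For $s>m^c$, our guarantee on all inputs costs a factor of
about $s$ more than the guarantee per input. The encoding in
Theorem~\ref{thm:main}, unlike that in Theorem~\ref{thm:exact}, depends on the
circuit.

Finally, the networks are built by hand and rely on exact cancellation. We make
no claim that they tolerate noisy weights or that training finds them.

\section*{Impact Statement}
This is a theoretical study of network capacity. We foresee no direct societal
consequences.

\appendix

\section{Complete proofs}\label{app:proofs}

The labels (T1)--(T4) refer to the standard results stated in
Appendix~\ref{app:tools}.

\subsection{Emulation at square-root width (Theorem~\ref{thm:main})}\label{app:main}

We may assume that an admissible input exists. Set
\[
K=\lceil\sqrt{m/s}\,\rceil,\quad
\lambda=\lceil\log(3mL/\delta)\rceil,\quad
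n=\lceil42sK/\eps\rceil,\quad
\tau=\lceil\lambda/\eps\rceil,\quad
w=\lceil\log4m\rceil .
\]
Note that $m/K\le sK\le2\sqrt{ms}$. Steps 1--5 build a block of two MLP layers
for circuit layer $l$. Different blocks use independent randomness.

\paragraph{Step 1: dedicated variables.}
Call a variable \emph{light} if it occurs in at most $K$ terms of layer $l$. At
most $8m/K$ variables are not light. There are at most $s+sK$ terms
$\neg u\wedge\neg v$ with $u$ and $v$ both light: on a fixed admissible input,
each such term is either true or contains one of the at most $s$ active light
variables.

Let $H_l$ consist of the variables of these terms and all variables that are not
light. We call its members \emph{dedicated}. Then
$|H_l|\le8m/K+2(s+sK)\le12sK$. Put $H_{L+1}=\emptyset$.

A literal is \emph{readable} if it is positive or its variable is dedicated. By
the choice of $H_l$, every term has a readable literal. So each term has one of
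two types:
\begin{itemize}
\item \emph{Type I:} both literals are readable.
\item \emph{Type II:} the term is $\alpha\wedge\neg v$, with $\alpha$ readable
and $v$ not dedicated.
\end{itemize}
A \emph{query} is an expression $\alpha\wedge\bigvee_{\beta\in T}\beta$, where
$T$ is a set of at most $K$ readable literals and $\alpha$ is either the
constant $1$ or a literal of a dedicated variable. An empty OR is $0$.

\paragraph{Step 2: stars and witnesses.}
For each literal $\alpha$ of a dedicated variable, partition the type I terms
containing $\alpha$ into as few groups of size at most $K$ as possible. These
groups are the \emph{stars} of $\alpha$. There are at most
$8m/K+2|H_l|\le32sK$ stars in all. The value of a star is the OR of its terms,
and this is a query.

Let $e=\alpha_e\wedge\beta_e$ have type I. If the variable of $\alpha_e$ is
dedicated, the \emph{left witness} of $e$ is the star of $\alpha_e$ containing
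$e$. Otherwise it is $\alpha_e$ itself, which is then a positive literal of a
light variable. Define the \emph{right witness} from $\beta_e$ in the same way.
The term implies each witness, and each witness implies its literal. Hence $e$
is true exactly when both its witnesses are.

A type I term is \emph{touched} if at least one of its witnesses is true. A type
II term $\alpha\wedge\neg v$ is \emph{touched} if $v=1$. On an admissible input,
\begin{equation}\label{eq:touched}
\text{at most $3sK$ terms are touched.}
\end{equation}
Indeed, the active non-dedicated variables occur in at most $sK$ terms. Each
true term lies in at most two stars, so at most $2s$ stars are true, and they
contain at most $2sK$ terms.

\paragraph{Step 3: cells.}
For each $i\in[\tau]$, create $n$ cells of type I and $n$ cells of type II. Send
each term $e$ to a uniformly random cell $h_i(e)$ of its own type, independently
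over $i$ and $e$. Define the value $z\in\{0,1\}$ of a cell as follows.
\begin{itemize}
\item A cell with more than $K$ terms is \emph{overfull} and has $z=0$.
\item Any other type I cell has $z=1$ if and only if exactly one of its terms
has a true left witness, exactly one has a true right witness, and these are the
same term.
\item Any other type II cell has $z=1$ if and only if, among its terms
$\alpha\wedge\neg v$, some $\alpha$ is true and every $v$ is false.
\end{itemize}
Two properties follow directly.
\begin{itemize}
\item[(P1)] A cell with $z=1$ contains a true term.
\item[(P2)] If a cell is not overfull, contains a true term $e$, and contains no
touched term other than $e$, then $z=1$.
\end{itemize}
Let $\hat e=\frac1\tau\sum_{i=1}^\tau z(h_i(e))\in[0,1]$.

\begin{lemma}\label{lem:noise}
Fix an admissible input.
\begin{enumerate}
\item[(a)] For any fixed set $F$ of at most $4K$ false terms,
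$\Pr[\sum_{e\in F}\hat e\ge\eps]\le2^{-\lambda}$.
\item[(b)] For any true term $e$, $\Pr[\hat e\le1-\eps]\le2^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the cells of the true terms. By (P1), $\tau\sum_{e\in F}\hat e$
is at most the number of pairs $(i,e)\in[\tau]\times F$ for which $h_i(e)$
contains a true term. These events are independent, and each has probability at
most $s/n$. Their expected number is at most $4K\tau s/n\le\eps\tau/6$. Apply
(T1) with threshold $\eps\tau\ge\lambda$.

(b) Fix $i$. By \eqref{eq:touched}, another touched term lands in $h_i(e)$ with
probability at most $3sK/n$. By Markov's inequality, at least $K$ other terms
land there with probability at most $4m/(nK)\le4sK/n$. By (P2),
$\Pr[z(h_i(e))=0]\le7sK/n\le\eps/6$. These events are independent over $i$, so
(T1) applies again.
\end{proof}

Define estimates of the outputs of the layer by
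\[
\hat b^{(l)}_k=
\begin{cases}
b^{(l)}_k,&k\in H_{l+1},\\
\sum_{e\text{ a term of gate }k}\hat e,&k\notin H_{l+1},
\end{cases}
\qquad\text{and put }\hat b^{(0)}=b .
\]
All estimates lie in $[0,4]$. They are defined from the true values $b^{(l-1)}$
and the hash functions of layer $l$, without reference to a network. We now
build a network that computes them.

\paragraph{Step 4: from queries to estimates in one MLP layer.}
Suppose the exact values of the queries named below are available as linear
functions of the preceding MLP layer. Overfull cells need no neurons. Any other
type II cell has $z=\relu(\bigvee\alpha-\bigvee v)$, which uses two queries.

For type I cells, give the terms distinct $w$-bit names, and let
$f(e)\in\{0,1\}^{2w}$ be the name of $e$ followed by its complement. Each $f(e)$
has exactly $w$ ones. Fix a cell that is not overfull. For $j\in[2w]$, consider
its terms with $f(e)_j=1$. Let $X_j$ be the OR of those of their left witnesses
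that are literals, plus the sum of those of their left witnesses that are stars.
Thus $X_j$ is a sum of queries, and $0\le X_j\le K$.

If no term of the cell has a true left witness, then $X=0$. If exactly one term
$e$ does, then $X=f(e)$. If two or more do, then $X$ has more than $w$ nonzero
entries. Define $Y$ likewise from the right witnesses. Then $z=1$ exactly when
the three integers
\[
A_0=\sum_{j=1}^{2w}X_j-w,\qquad
A_1=\sum_{j=1}^{2w}Y_j-w,\qquad
A_2=\sum_{j=1}^{w}2^j(X_j-Y_j)
\]
all vanish. With $M=2wK$ we have $|A_0|,|A_1|<M$, so this happens exactly when
$A=A_0+MA_1+M^2A_2$ is zero. As $A$ is an integer,
\[
z=\relu(A+1)-2\,\relu(A)+\relu(A-1).
\]

Finally, for each gate $k\in H_{l+1}$, query its two variables separately and
compute each of its terms as $\relu(\alpha_e+\beta_e-1)$. Every $\hat b^{(l)}_k$
is now a linear function of one MLP layer. This layer has $O(\tau n)$ neurons
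and uses $O(w\tau n)$ queries. The list of queries depends only on the circuit
and on the hash functions of layer $l$.

\paragraph{Step 5: from the previous estimates to queries in one MLP layer.}
For a literal $\beta$ of variable $k$, let $\hat\beta$ be $\hat b^{(l-1)}_k$ if
$\beta$ is positive and $1-\hat b^{(l-1)}_k$ if it is negative. Literals of
dedicated variables have $\hat\beta=\beta$, so every readable literal has
$\hat\beta\in[0,4]$. For a query $\alpha\wedge\bigvee_{\beta\in T}\beta$, put
\[
\sigma=\sum_{\beta\in T}\hat\beta-4K(1-\alpha),\qquad
\theta=\relu(2\sigma-\tfrac12)-\relu(2\sigma-\tfrac32).
\]
Here $\sigma$ is affine in $\hat b^{(l-1)}$, so $\theta$ costs two neurons. We
have $\theta=0$ when $\sigma\le1/4$, and $\theta=1$ when $\sigma\ge3/4$. If
$\alpha=0$ then $\sigma\le0$. Hence $\theta$ equals the query provided that
\begin{equation}\label{eq:query}
\hat\beta\ge\tfrac34\ \text{ for each true }\beta\in T,
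\qquad\text{and}\qquad
\sum_{\beta\in T\text{ false}}\hat\beta\le\tfrac14 .
\end{equation}
For $l=1$, give $\Phi$ one row per query, namely the linear part of $\sigma$.
Then \eqref{eq:query} holds automatically, since $\hat b^{(0)}=b$.

\paragraph{Step 6: width and correctness.}
The network has depth $2L$, and its width is bounded by a deterministic quantity
$d=O(w\tau n)$, which is the bound claimed. If $d>m$, we instead take $\Phi$ to
be the identity and alternate one neuron per term with one neuron per gate. That
network is exact and has width at most $4m\le4d$. So assume $d\le m$.

Fix an admissible input. For each layer $l$, apply Lemma~\ref{lem:noise}(b) to
every true term, and apply Lemma~\ref{lem:noise}(a) to the following sets:
\begin{enumerate}
\item[(i)] for each gate, its false terms;
\item[(ii)] for each query of block $l+1$, all terms of the inactive gates
$k\notin H_{l+1}$ that occur in its set $T$.
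\end{enumerate}
The sets in (ii) have size at most $4K$. They are determined by the input and
the hash functions of layer $l+1$, so they are independent of those of layer
$l$. There are at most $s+m+d\le3m$ bad events per layer. With probability at
least $1-3mL2^{-\lambda}\ge1-\delta$, none occurs.

In that case (b) and (i) give $\|\hat b^{(l)}-b^{(l)}\|_\infty<\eps$ for every
$l$. Since $\eps\le1/4$, (b) and (ii) give \eqref{eq:query} for every query. By
induction on $l$, Steps 5 and 4 show that the linear read-off from layer $2l$
equals $\hat b^{(l)}$. Take $\R$ to be the read-off from layer $2L$. \qed

\subsection{Exact emulation (Theorem~\ref{thm:exact})}\label{app:exact}

Let $N=\lceil m^c\rceil$, where $c\le1/4$ is chosen at the end. For large $m$ we
have $s\le N$ and $\log(4m)<N/2$. Replacing $B$ by
$\min\{B,\lfloor\log N\rfloor\}$ changes the claimed width by a constant factor,
so assume $2^B\le N$. Set
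\[
Q=\left\lceil\sqrt{\frac{mB}{s\log m}}\right\rceil,\qquad
d_0=\frac mQ+\frac{sQ\log m}{B}=\Theta\!\left(\sqrt{ms\log m/B}\right).
\]
For large $m$, $2s\le Q\le m$. Throughout this subsection, the exponent in
$N^{O(1)}$ is independent of $c$.

\paragraph{Small computations.}
Call a computation \emph{small} if it can be done by a constant-depth network of
width $N^{O(1)}$ with weights and biases in $\{0,\pm1\}$. For integers $y$ and
$t$ we have $[y\ge t]=\relu(y-t+1)-\relu(y-t)$. Integer weights and biases of
size $N^{O(1)}$ can be simulated by copying neurons, including a constant
neuron. Thus constant-depth threshold circuits of size $N^{O(1)}$ are small. So
is conversion between a neuron holding an integer in $[0,N^{O(1)}]$ and the
binary digits of that integer.

By (T2), arithmetic, sorting, filtering and removal of duplicates are small on
lists of $N^{O(1)}$ integers of $N^{O(1)}$ bits. Lists are held in binary and
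padded with blanks to a fixed length. Data needed later is carried forward by
identity neurons.

\paragraph{The encoding.}
Let $\mathcal P$ be the set of the first $N^4$ primes, each of size $N^{O(1)}$.
Two distinct elements of $[4m]$ are congruent modulo fewer than $N/2$ primes.
Consequently:
\begin{quote}
(S) If $U\subseteq[4m]$, $|U|\le2N^3$ and $r\in[4m]$, then for some
$q\in\mathcal P$ no element of $U\setminus\{r\}$ is congruent to $r$ modulo $q$.
\end{quote}
For each $q\in\mathcal P$ and each residue $\rho$ modulo $q$, let $\Phi b$
contain the count $\sum_{k\equiv\rho}b_k$ and, for each binary position $j$, the
sum $\sum_{k\equiv\rho}\mathrm{bit}_j(k)\,b_k$. This $0/1$ matrix has $N^{O(1)}$
rows. Let $\R$ read feature $k$ by averaging, over $q\in\mathcal P$, the count
of the class of $k$. On $s$-sparse inputs the error is at most
$s(N/2)/N^4<m^{-c}$. This proves part (1).

We use two conversions.
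\begin{itemize}
\item \emph{Indicators to lists.} For $s$-sparse $b$, computing the list of its
support from $\Phi b$ is small. Each class with count $1$ displays an element in
binary, and by (S) every element is displayed. Computing $\Phi b$ from the list
is also small. The same linear map, defined on $[4m]$, turns any $s$-sparse layer
of at most $4m$ bits into a list, with $N^{O(1)}$ further neurons.
\item \emph{Lists to indicators.} Given a list $U\subseteq[4m]$ of at most
$2N^3$ elements, a small computation gives the bits
$y_{q,\rho}=[\text{no element of $U$ is congruent to $\rho$ modulo $q$}]$. By
(S), $[r\in U]=\relu(1-\sum_{q\in\mathcal P}y_{q,\,r\bmod q})$. So each
indicator we want costs one further neuron.
\end{itemize}

\begin{lemma}[Fetching a submatrix]\label{lem:fetch}
Fix integers $0\le X_{r,j}<2^W$ for $r\in[n]$ and $j\in[J]$, where $n,J\le4m$
and $s\log(8m)\le W\le N^{O(1)}$. There is a constant-depth network of width
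$O(n+sJW/B)+N^{O(1)}$, with integer weights and biases bounded by $2^B$, that
takes lists $U$ of at most $s$ rows and $V$ of at most $2N^3$ columns, and
returns $X_{r,j}$ in binary for all $(r,j)\in U\times V$.
\end{lemma}

\begin{proof}
Compute the indicators $x_r=[r\in U]$, and $s$ copies of $[j\notin V]$ for each
$j$. For $0\le i<s$, write $r^iX_{r,j}<2^{2W}$ in base $2^B$, with digits
$D_{r,j,i,p}$ for $0\le p<\lceil2W/B\rceil$. For each $(j,i,p)$ use the neuron
\[
\relu\Big(\sum_rD_{r,j,i,p}\,x_r-s2^B[j\notin V]\Big),
\]
where the last term is realized by weight $-2^B$ on each of the $s$ copies. It
outputs $\sum_{r\in U}D_{r,j,i,p}\le s2^B$ if $j\in V$, and $0$ otherwise. There
are $O(sJW/B)$ such neurons.

Next, for each $(i,p)$, each $q\in\mathcal P$ and each $\rho$, add these neurons
over $j\equiv\rho\pmod q$. The result is $N^{O(1)}$ integers of size $N^{O(1)}$.
By (S), each $j\in V$ is the only element of $V$ in its class for some $q$. A
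small computation finds such a $q$, reads the digit sums of column $j$, and
assembles
\[
Y_{i,j}=\sum_{r\in U}r^iX_{r,j}\qquad(0\le i<s).
\]
For $r\in U$, let
$\Lambda_r(z)=\prod_{r'\in U\setminus\{r\}}(z-r')=\sum_{i<s}\mu_{r,i}z^i$. Then
\[
X_{r,j}=\frac{\sum_{i<s}\mu_{r,i}Y_{i,j}}{\Lambda_r(r)} .
\]
The signs of the $\mu_{r,i}$ alternate down from the leading coefficient. Their
absolute values are at most $(n+1)^{s-1}<2^W$, so they are the base-$2^W$ digits
of $\prod_{r'\in U\setminus\{r\}}(2^W+r')$. By (T2), this last stage is small.
\end{proof}

A \emph{dictionary} is a set of key--value pairs of $O(\log m)$ bits each, with
distinct keys.

\begin{lemma}[Dictionary lookup]\label{lem:dict}
Fix dictionaries indexed by $u\in[4m]$, each with at most $Q$ entries and with
$O(m)$ entries in total. There is a constant-depth network of width
$O(d_0)+N^{O(1)}$, with integer weights and biases bounded by $2^B$, that takes
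lists of at most $s$ indices and at most $2s$ keys, and returns all entries of
those dictionaries with those keys.
\end{lemma}

\begin{proof}
First suppose that there are only $n=O(m/Q)$ dictionaries, called rows, each
with at most $2Q$ entries, and that we are given at most $s$ rows and $2s^2$
keys. Sort each row by key and cut it into pages of $N$ entries. The first keys
of these pages form the next level, which is cut into pages in the same way.
After $O(1/c)$ levels every row has a single page. With padding, each level is a
table as in Lemma~\ref{lem:fetch}, with $J=\lceil2Q/N\rceil$ and
$W=\Theta(N\log m)$.

We search from the top level down, for all of the at most $2s^3$ row--key pairs
together. The page fetched for a pair at one level determines, by a small
computation, the page it needs at the level below. So each level takes one
application of Lemma~\ref{lem:fetch}, at width
$O(m/Q+sQ\log m/B)+N^{O(1)}$.

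In general, prefix each key with the index of its dictionary. Pack whole
dictionaries greedily into $O(m/Q)$ rows of at most $2Q$ entries. In a second
family of rows, store the row number of dictionary $u$ under key $u$ in row
$\lceil u/Q\rceil$. One search in the second family finds the at most $s$ rows
needed. One search in the first family, with at most $2s^2$ prefixed keys, finds
the entries.
\end{proof}

\paragraph{Emulating a layer.}
Call $b$ \emph{valid} if $b$ and $\C_l(b)$ are $s$-sparse, and assume that a
valid $b$ exists. Merge terms that are the same conjunction, and discard the
conjunctions that are false on every valid input. Number the rest by elements of
$[4m]$. The \emph{description} of a conjunction is its number and its two
literals. We have four facts.
\begin{itemize}
\item At most $s$ conjunctions are true on a valid input.
\item Each conjunction is a term of at most $s$ gates, since all these gates are
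on when it is true.
\item For each literal $\alpha$ there are at most $2s$ conjunctions
$\alpha\wedge\neg v$. To see this, take a valid input on which one of them is
true. On that input, each of them is either true or has $v=1$.
\item There are at most $s+2s^2$ conjunctions $\neg u\wedge\neg v$. On a valid
input, each is either true or contains $\neg u$ for an active $u$, and the
previous fact applies to $\alpha=\neg u$.
\end{itemize}
Given $\Phi b$ for valid $b$, compute the list $S$ of active variables. We
collect a list of $N^{O(1)}$ descriptions that includes every true conjunction,
in four parts.
\begin{enumerate}
\item The conjunctions $\neg u\wedge\neg v$ are all hard-wired into the list.
\item The conjunctions $u\wedge\neg v$ are stored in a dictionary for $u$, under
keys in $[2s]$. Look up the indices $S$ with the keys $[2s]$.
\item Call a variable \emph{heavy} if it occurs in more than $Q$ conjunctions of
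the form $u\wedge v$. If such a conjunction has an endpoint that is not heavy,
store it in a dictionary for one such endpoint, with the other endpoint as key.
Look up the indices $S$ with the keys $S$.
\item Assign each remaining conjunction $u\wedge v$ to one of its endpoints, its
centre. Divide the conjunctions at each centre into as few stars of size at most
$Q$ as possible. There are $O(m/Q)$ heavy variables and $O(m/Q)$ stars. Convert
$S$ to indicators $b_u$ for all heavy $u$. The OR of the star with centre $u$
and leaf set $T$ is
\[
\relu\Big(b_u-\relu\big(1-\textstyle\sum_{v\in T}b_v\big)\Big).
\]
The stars are disjoint, so at most $s$ of them are true. Convert these to a
list. Store each star as a dictionary keyed by its leaves, and look up the true
stars with the keys $S$.
\end{enumerate}
A small computation evaluates the collected conjunctions on $S$ and keeps the at
most $s$ true ones. In a last family of dictionaries, store for each conjunction
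the gates of which it is a term, under keys in $[s]$. This family has at most
$4m$ entries. One more lookup lists the active gates, and a small computation
outputs $\Phi\,\C_l(b)$.

We used Lemma~\ref{lem:dict} four times, so the depth is constant and the width
is $O(d_0)+N^{O(1)}$. Choose $c$ small enough that the second summand is
$O(\sqrt m)$, which is $O(d_0)$. \qed

\subsection{The counting bound (Proposition~\ref{prop:count})}\label{app:count}

After padding, the networks share one architecture with $p\le Dd(d+1)$
parameters. Distinct permutations need distinct parameter vectors. For bounded
integer weights this gives $(2^{B+1}+1)^p\ge m!$, and so
$d^2B=\Omega(m\log m)$.

For real weights we follow the method of \citet{bartlett}. We may assume
$d\le m$. Consider the $m$ inputs with exactly one active feature, and partition
the parameter space one layer at a time. Once the signs of all earlier
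preactivations on these inputs are fixed, the at most $m^2$ preactivations of
the next layer are polynomials of degree at most $D$ in the parameters. After
the last layer, so are the $m^2$ read-offs minus $\frac12$, and their signs
determine the permutation. By (T3), $m!\le(CDm^2)^{p(D+1)}$. Hence
$p=\Omega(m)$ and $d=\Omega(\sqrt m)$. \qed

\subsection{Weighted outputs (Theorem~\ref{thm:weighted})}\label{app:weighted}

\paragraph{Upper bound.}
Use the network of Appendix~\ref{app:main} with $\eps=1/4$ and
$\lambda=\lceil C\log(mL/\delta)\rceil$, for a large constant $C$.
Independently, place the $m$ output gates by a uniformly random injection into
$s$ grids of size $K\times K$. A given grid receives at least $\lambda$ active
gates with probability at most
$\binom s\lambda s^{-\lambda}\le2^{1-\lambda}$. Suppose that no grid does.

In one grid, let $y_{r,j}$ and $a_{r,j}$ be the value and weight of the gate at
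position $(r,j)$, both zero at empty positions. Let $q$ range over the first
$\lambda^2\lceil\log K\rceil+1$ primes, each of size $\lambda^{O(1)}$. For at
least one $q$, the rows containing active gates are distinct modulo $q$. The
first additional layer computes, as in Step 5, the queries
\[
x_r=\bigvee_jy_{r,j},\qquad
o_{q,\rho,j}=\bigvee_{r\equiv\rho\ (\mathrm{mod}\ q)}y_{r,j}.
\]
The next three layers carry these forward and compute
\[
g_q=\relu\Big(1-\sum_\rho\relu\big(\textstyle\sum_{r\equiv\rho}x_r-1\big)\Big),
\qquad
f_q=\relu\Big(g_q-\sum_{q'<q}g_{q'}\Big).
\]
So $f_q=1$ for the first prime that separates the active rows, and $f_q=0$
otherwise. The fifth layer has, for each $(q,\rho,j)$, the neuron
\[
\relu\Big(\sum_{r\equiv\rho\ (\mathrm{mod}\ q)}a_{r,j}x_r
-K(2-f_q-o_{q,\rho,j})\Big).
\]
The sum over $r$ is at most $K$, so this neuron vanishes unless
$f_q=o_{q,\rho,j}=1$. In that case the class $\rho$ contains exactly one active
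row $r$, we have $y_{r,j}=1$, and the neuron outputs $a_{r,j}$. Each active gate
is counted exactly once, so the sum of these neurons over all grids is the
score.

The additional layers have width $O(sK\lambda^{O(1)})$. Their queries are
independent of the hash functions of block $L$, so each adds one bad event of
probability at most $2^{-\lambda}$ to Step 6. For large $C$, the total failure
probability is at most $\delta$.

\paragraph{Lower bound: the circuit.}
Let $t=\lfloor s/4\rfloor$ and $q=\lfloor(m/t)^{1/4}\rfloor$. By choosing $c_0$
small we may assume $q\ge40$. The input has $t$ groups, each consisting of four
blocks of $q$ bits. In each group, the first circuit layer computes the $q^2$
pairwise ANDs between blocks one and two, and the $q^2$ pairwise ANDs between
blocks three and four. The second layer computes the $q^4$ ANDs between these
two families. Each layer has at most $tq^4\le m$ coordinates in use. Unused
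gates are the constant $0$.

Let $\mathcal X$ be the set of $q^{4t}$ inputs with exactly one active bit in
each block and no other active bits. These inputs are admissible. Each
$b\in\mathcal X$ activates a set $S(b)$ of exactly $t$ outputs, and distinct
inputs give distinct sets.

For almost every $a$, the coordinates $a_1,\dots,a_m$ are algebraically
independent over $\mathbb Q$. Fix such an $a$. By averaging, some realization of
the random network scores all inputs in a set $\mathcal X'\subseteq\mathcal X$
with $|\mathcal X'|\ge q^{4t}/2$. Let it have $\nu$ neurons.

\paragraph{Lower bound: differentiating the weights.}
Absorb $\Phi$ into the weights, and treat biases as weights from a constant
node. The network is then an acyclic graph with $v=\nu+4tq+2$ nodes: the
neurons, the input bits in use, the constant and the output. Let $\omega_{ij}$
be the weight on the edge from node $j$ to node $i$. Let $F\subset\mathbb R$ be
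the field generated by all the $a_k$ and $\omega_{ij}$. By (T4), $F$ has
derivations $\partial_1,\dots,\partial_m$ with
$\partial_ka_\ell=[k=\ell]$. Define bilinear forms on
$\mathbb R^v\times\mathbb R^v$ by
\[
\Gamma_k(x,y)=\sum_{\text{edges }j\to i}(\partial_k\omega_{ij})\,y_ix_j .
\]
These forms do not depend on the input.

Fix $b\in\mathcal X'$. Replace each ReLU by the identity if its preactivation on
$b$ is positive, and by zero otherwise. The output of this linear network on $b$
is a polynomial $P_b$ in the edge weights, with integer coefficients, and
\[
P_b(\omega)=\sum_{k\in S(b)}a_k .
\]
Let $x^b_j$ be the value of node $j$. Let $y^b_i$ be the derivative of the output
of the linear network with respect to the preactivation of node $i$, with
$y^b_i=0$ at nodes that have no incoming edges. The partial derivative of $P_b$
in the weight of the edge $j\to i$, evaluated at $\omega$, is $y^b_ix^b_j$.
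Applying $\partial_k$ to the last display, the chain rule for derivations gives
\begin{equation}\label{eq:gamma}
\Gamma_k(x^b,y^b)=[k\in S(b)]\qquad\text{for all }k\in[m].
\end{equation}

\paragraph{Lower bound: counting dimensions.}
For $b\in\mathcal X'$ put $G_b=\prod_{k\in S(b)}\Gamma_k$. The sets $S(b)$ are
distinct and of equal size, so \eqref{eq:gamma} gives
$G_b(x^{b'},y^{b'})=[b=b']$ for all $b,b'\in\mathcal X'$. The polynomials $G_b$
are therefore linearly independent. Each is homogeneous of degree $t$ in $x$ and
of degree $t$ in $y$. Hence
\[
\frac{q^{4t}}2\le\binom{v+t-1}{t}^2
\le\left(\frac{\mathrm e\,(v+t)}t\right)^{2t}.
\]
Taking roots gives $v+t\ge tq^2/(\mathrm e\sqrt2)\ge tq^2/4$. Since $q\ge40$,
\[
\nu\ge t\left(\frac{q^2}4-4q-3\right)\ge\frac{tq^2}8=\Omega(\sqrt{ms}).
\]
This completes the proof. \qed

\section{Standard tools}\label{app:tools}

\begin{description}
\item[(T1) Chernoff bound.] If $Z$ is a sum of independent $\{0,1\}$-valued
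random variables and $t\ge6\,\mathbb EZ$, then $\Pr[Z\ge t]\le2^{-t}$
\citep[Theorem 4.4]{mu}.
\item[(T2) Arithmetic in constant depth.] Constant-depth circuits of majority
gates and negations, of size $n^{O(1)}$, can add, multiply or sort $n$ integers
of $n$ bits, and can compare or divide with remainder two such integers
\citep{chandra,hesse}.
\item[(T3) Sign patterns.] There is an absolute constant $C$ such that any
$M\ge1$ real polynomials of degree at most $D\ge1$ in $p$ variables attain at
most $(CDM)^p$ sign vectors in $\{-,0,+\}^M$ \citep{warren,pollack}.
\item[(T4) Derivations.] Let $F$ be a finitely generated extension of
$\mathbb Q$, and let $a_1,\dots,a_m\in F$ be algebraically independent. Then
there are $\mathbb Q$-linear maps $\partial_k\colon F\to F$ satisfying the
product rule and $\partial_ka_\ell=[k=\ell]$. They are obtained by completing
the $a_k$ to a transcendence basis and extending the partial derivatives along
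the remaining finite separable extension \citep[Chapter VIII, \S5]{lang}.
\end{description}

\end{document}
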